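# Approximately Optimal Score Auctions for Independent Multi-Dimensional Bidders in Crowdsourced Mobile Video Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced mobile streaming, a user sells $K$ segment downloads through a score auction, which ranks bids by price minus a function of the requested bitrates. Such auctions can maximize social welfare, but they are generally not optimal for the seller when private information is multi-dimensional. We bound this loss for arbitrary utilities over quality and quantity. We consider one auction with risk-neutral bidders whose types are independent and have known finite distributions, and we allow the score function to depend on the bidder.

When lotteries over bitrate vectors can be scored, a Vickrey-score auction earns at least $1/8$ of the profit of the optimal Bayesian mechanism, and a second-score auction earns $1/3$ when $K=1$. Without lotteries, the fractions are $1/4$ and $1/2$ of the optimal deterministic dominant-strategy profit. If no bidder requests more than $d$ segments, both fractions are also at least $1-6\sqrt{d/K}$, and this holds for every weighted average of profit and welfare. For profit, the order $\sqrt{d/K}$ is the best possible, even with identically distributed bidders and two bitrates.

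## I. Introduction

### A. Background and Motivation

A crowdsourced mobile streaming (CMS) system lets a user with a good cellular link download video segments for his neighbors. Tang *et al.* [1] organize this exchange as a multi-object multi-dimensional auction. A bid of price $p$ for a bitrate vector $\boldsymbol r$ receives the score $p-s(\boldsymbol r)$. Segments go to the highest marginal scores, and winners pay for the score they displace. When $s$ is the downloading cost and marginal scores are non-negative and non-increasing, the auction is truthful and efficient.

The efficient score, however, may give the downloader no reason to take part. With a single bidder, for example, he only recovers his cost. A selfish downloader wants profit, and a system designer needs to trade profit against welfare. Either can change $s$, but it is not clear how much a change of $s$ can achieve.

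For one object and symmetric bidders with regular one-dimensional types, Che [2] showed that a suitable score function implements the optimal mechanism. A video user's type has several dimensions, such as his taste for quality, his buffer level, and his previous bitrate. Che's conclusion already fails with two dimensions [4]. The reason is that a score records what a bidder gains from a contract, whereas the optimal mechanism ranks bidders by what the seller gains. Selling several objects adds a further difficulty, because the value of quality depends on quantity.

We therefore ask: *compared with an unrestricted mechanism, how much is lost by using a score auction?*

### B. Solution Approach and Contribution

We first compute the best menus when the supply constraint has to hold only in expectation. We then turn these menus into score functions in one of two ways: by deleting contracts that are too cheap, or by discounting all markups. Under the assumptions in the abstract, we obtain the following results.

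- *Constant Guarantee for Arbitrary Utilities:* Score auctions earn a constant fraction of the optimal profit (Theorems 1 and 2). The constant does not depend on the numbers of bidders, segments, bitrates, or types. We assume no concavity, no single crossing, and no independence among the coordinates of a bidder's type.
- *Vanishing Loss for Profit and Welfare:* If each request has at most $d$ segments, a score auction loses at most a fraction $6\sqrt{d/K}$ of any weighted objective (Theorem 3). The main step shows that discounting an optimal menu makes demand elastic, whatever the utilities are (Lemma 4).
- *Matching Lower Bound:* For every $d\le K$, there is an instance with identically distributed bidders on which every score auction loses a fraction $\Omega(\sqrt{d/K})$ of the optimal profit (Theorem 4).

**Table I. Fraction of the optimum achieved by score auctions**

| Setting | With lotteries, against all Bayesian mechanisms | Without lotteries, against deterministic dominant-strategy mechanisms |
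|---|---|---|
| Profit, $K=1$ | $\ge 1/3$ | $\ge 1/2$ |
| Profit, any $d\le K$ | $\ge 1/8$ | $\ge 1/4$ |
| Any weighted objective | $\ge 1-6\sqrt{d/K}$ | $\ge 1-6\sqrt{d/K}$ |
| Profit, worst instance | $\le 1-\Omega(\sqrt{d/K})$ | $\le 1-\Omega(\sqrt{d/K})$ |

Section II discusses earlier work, and Section III gives the model. Sections IV and V treat one and several objects. Section VI introduces the discount, Section VII proves the lower bound, and Section VIII concludes.

## II. Related Work

### A. Multi-Dimensional Auction

Asker and Cantillon [3] showed that, in a single-object score auction, a multi-dimensional type matters only through its best attainable score. In [4], they solved a procurement model with two binary cost parameters. They found that the optimal mechanism is generally not a score auction, although score auctions did well numerically. The multi-object format and its efficiency are from [1]. Online scheduling for the CMS system is studied in [5].

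A Vickrey-score auction is a VCG mechanism with bidder-specific additive adjustments. Likhodedov and Sandholm [6] proposed such mechanisms for raising revenue and proved logarithmic guarantees. Curry *et al.* [7] optimized versions with lotteries numerically. For one-dimensional types, Hartline and Roughgarden [8] proved constant guarantees for VCG with reserve prices under distributional assumptions. We know of no earlier constant guarantee for score auctions with arbitrary multi-dimensional types.

### B. Approximately Optimal Mechanisms

Relaxing supply constraints to hold in expectation is a standard method [9]–[11]. The closest result is Alaei's [10], which obtains a loss of $O(\sqrt{d/K})$ by visiting bidders one at a time and skipping them adaptively. That mechanism is not a score auction, and for arbitrary utilities the approach needs each demand to be a small part of the supply. A score auction cannot choose whom to skip, and it may reject exactly the most profitable bidders. Keeping enough spare supply to make rejection rare, as in [12], costs an extra factor $\sqrt{\log(K/d)}$. Our elasticity lemma removes this factor.

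We also use the following known ideas.

- Lemma 2 adapts the threshold proof of the prophet inequality [13], [9].
- Splitting requests into small and large ones follows knapsack prophet inequalities [14].
- Scaling lotteries to make them jointly feasible follows Lavi and Swamy [15].
- A proportional discount steers a buyer toward more expensive options. This observation is credited to Nisan in [16].

The two columns of Table I need different benchmarks. For one unit-demand buyer with correlated values for four items, lotteries can earn unboundedly more than deterministic prices [17].

## III. System Model

### A. User Model

An auctioneer can download $K$ segments for bidders $m=1,\dots,M$. A *request* $\boldsymbol r$ is a bitrate vector from a finite set. It has $\kappa(\boldsymbol r)\le d$ segments, where $1\le d\le K$. The empty request $\emptyset$ is the only one with no segments. An allocation gives each bidder one request, and it is feasible if it uses at most $K$ segments.

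Serving $\boldsymbol r$ costs $C(\boldsymbol r)$, with $C(\emptyset)=0$, and costs add across bidders. Bidder $m$ has a private type $t_m$ and a utility $U_m(\boldsymbol r;t_m)$, which is arbitrary except that it vanishes at $\emptyset$. His *net value* is $w_m=U_m-C$. Payoffs are quasi-linear, and all users are risk neutral.

**Assumption 1.** Types are independent across bidders. Their distributions have finite support and are known to the auctioneer.

A *lottery* $x$ is a distribution over requests. We extend $\kappa$, $C$, $U_m$, and $w_m$ to lotteries by taking expectations.

### B. Score Auctions

**Definition 1 (Menu and Score).** A *contract* $o=(x,\pi)$ consists of a lottery and a *markup* $\pi$. It is *pure* if $x$ is a single request. A *menu* is a compact set of contracts that includes the null contract $(\emptyset,0)$. A bid of price $p$ for $o$ has score $p-s(o)$, where $s(o)=C(x)+\pi$.

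A menu thus describes a score function, with $s=+\infty$ on anything not offered. A truthful bid has score $w_m(x)-\pi$. Unlike [1], we allow $s$ to differ across bidders and do not require it to be monotone.

**Framework 1 (Score Auction).** Each contract has a *load* $q(o)\ge0$, which is zero for the null contract.

1. The auctioneer announces a menu for each bidder and a *quota* $Q$.
2. Each bidder submits a price for each request. Prices for lotteries are the corresponding expectations.
3. The auctioneer selects one contract per bidder so as to maximize the total score, subject to a total load of at most $Q$. Ties favor the larger total markup.
4. Each bidder pays $s(o)$ for his contract, plus his *score damage*. The damage is the best total score of the others when he receives the null contract, minus their total score in the selected profile.

We require every profile within the quota to be *realizable*: some random feasible allocation must have its lotteries as marginals.

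**Proposition 1 (Truthfulness).** Truthful bidding is a dominant strategy and gives a non-negative payoff, in expectation over the lotteries. If $F$ is the selected total score, then for every $\gamma\in[0,1]$,
$$\text{profit}+\gamma\cdot(\text{bidders' total payoff})\ \ge\ \text{total markup}+\gamma F. \tag{1}$$

This is the usual VCG argument, given in Appendix A.

### C. Problem Formulation

Profit is payments minus costs, and welfare is profit plus the bidders' total payoff. For $\gamma\in[0,1]$, the objective is
$$J_\gamma=(1-\gamma)\,\mathbb E[\text{profit}]+\gamma\,\mathbb E[\text{welfare}],$$
which is the expectation of the left side of (1). We use two benchmarks.

- $\mathrm{OPT}_\gamma$ is the optimum over all randomized mechanisms that are Bayesian incentive compatible and interim individually rational.
- $\mathrm{OPT}^{\rm det}_\gamma$ is the optimum over deterministic mechanisms that are dominant-strategy truthful and ex post individually rational.

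Both are bounded by a problem in which bidders do not compete.

**Definition 2 (Plan).** A *plan* offers each bidder a finite menu and specifies, for each of his types, a contract that maximizes $w_m(x)-\pi$. Each menu may be drawn at random from a finite list, independently of the other menus and of all types. Summing over the chosen contracts, the plan's *demand* is $\mathbb E\sum_m\kappa(x_m)$, and its *value* is
$$\mathbb E\sum_m\big[\pi_m+\gamma\,(w_m(x_m)-\pi_m)\big].$$

Let $\bar J_\gamma$ be the largest value of a plan with demand at most $K$. Let $\bar J^{\rm det}_\gamma$ be the same for *pure plans*, which use only pure contracts.

**Lemma 1 (Relaxation).** Both maxima are attained, and
$$\mathrm{OPT}_\gamma\le\bar J_\gamma,\qquad \mathrm{OPT}^{\rm det}_\gamma\le\bar J^{\rm det}_\gamma .$$
With lotteries, an optimal plan with non-random menus is given by a linear program of size polynomial in the numbers of bidders, types, and requests. If the bidders are identically distributed, these menus can be taken equal.

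The proof is in Appendix B. In the proofs of Theorems 1–3 we assume that the relaxed optimum is positive, since otherwise the auctioneer can sell nothing.

## IV. Single-Object Auction-Based Mechanism

### A. Second-Score Auction

**Mechanism 1 (Second-Score Auction).** For $K=1$, use Framework 1 with quota $1$ and with load $1$ for every non-null contract.

There is at most one winner, who pays $s(o)$ plus the second-highest score. The highest score may belong to an unprofitable contract. A floor on markups limits the harm that this can cause.

**Lemma 2 (Markup Floor).** Consider Framework 1, and let $\tau\ge0$. Suppose that:

- every contract satisfies $q(o)\le\bar q\le Q$ and $\pi(o)\ge\tau q(o)$;
- every profile with load above $Q-\bar q$ has load at least $G$.

Let $o_m$ be a highest-score contract of bidder $m$, chosen as a function of his own type. Then the expected profit is at least
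$$\min\Big\{\tau G,\ \sum_m\mathbb E\big[\pi(o_m)-\tau q(o_m)\big]\Big\}.$$

The proof is in Appendix C. We call $\pi-\tau q$ the *excess* of a contract.

We will apply the lemma after deleting contracts from an optimal plan, including all those with negative excess. A type whose contract survives can keep it, and every other type contributes a non-negative excess. If menus are random, we fix for each bidder the realization with the largest expected excess.

### B. Profit Guarantee

**Theorem 1 (Single Object).** Let $K=1$. Under Assumption 1:

(a) Some second-score auction with pure contracts earns at least $\mathrm{OPT}^{\rm det}_0/2$.

(b) Some second-score auction with lotteries earns at least $\mathrm{OPT}_0/3$. For identically distributed bidders, it uses a common score function.

*Proof.* (a) Take an optimal pure plan for $\gamma=0$, and let $\tau=\bar J_0^{\rm det}/2$. Delete the non-null contracts with markup below $\tau$. The plan's demand is at most one, so the remaining expected excess is at least $\bar J_0^{\rm det}-\tau=\tau$. Lemma 2 with $\bar q=G=1$ gives the claim.

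(b) Take an optimal plan with choices $(x_m,\pi_m)$, and let $\tau=\bar J_0/3$. Suppose that each of the following auctions earns less than $\tau$.

The first auction keeps only the null contract and the contracts with markup at least $\tau$. By Lemma 2,
$$\sum_m\mathbb E(\pi_m-\tau)^+<\tau. \tag{2}$$

The other auctions offer every non-empty request at a common markup $y>\tau$. Let $z_m=\max_{\boldsymbol r}w_m(\boldsymbol r)\ge0$. Such an auction earns at least $y\Pr[\max_m z_m\ge y]$. By independence,
$$\sum_m\Pr[z_m\ge y]\le-\ln\Pr[\max_m z_m<y]\le-\ln(1-\tau/y).$$
Substituting $y=\tau/(1-v)$ and integrating over $v\in(0,1)$ gives
$$\sum_m\mathbb E(1-\tau/z_m)^+\le\int_0^1-\ln v\,dv=1, \tag{3}$$
where the summand is zero when $z_m=0$.

A chosen contract is at least as good as the null contract, so $\pi_m\le z_m\kappa(x_m)$. Moreover,
$$\min\{z\kappa,\tau\}\le\tau\kappa+\tau(1-\tau/z)^+ .$$
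This is clear for $z\le\tau$. For $z>\tau$, the right side is a convex combination of $z\kappa$ and $\tau$. Hence
$$\pi_m\le(\pi_m-\tau)^++\tau\kappa(x_m)+\tau(1-\tau/z_m)^+ .$$
Sum over bidders and take expectations. By (2), (3), and the demand constraint, $\bar J_0<3\tau$, which is a contradiction.

For identically distributed bidders, all these auctions have common menus by Lemma 1. ∎

## V. Multi-Object Auction-Based Mechanism

### A. Vickrey-Score Auction

**Mechanism 2 (Vickrey-Score Auction).** Use Framework 1 with load $q(x,\pi)=\kappa(x)$.

With pure contracts we take $Q=K$. The selection is then a knapsack problem, which dynamic programming solves. Under the marginal score assumption of [1], the allocation and payments are those of [1], up to tie-breaking.

With lotteries, we can take the menus to be convex. A bidder's best score is then a concave function of his load. His marginal scores are therefore automatically non-increasing, and the quota goes to the highest non-negative marginal scores. The next lemma says which quotas are realizable.

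**Lemma 3 (Realizability).** A profile of lotteries $(x_m)$ is realizable in each of the following cases:

(i) $\sum_m\kappa(x_m)\le K-d$;

(ii) $\sum_m\kappa(x_m)\le K/2$, and each $x_m$ puts probability at least $1/2$ on $\emptyset$.

The proof is in Appendix D.

### B. Profit Guarantee

The next theorem allows a single bidder to request the whole supply.

**Theorem 2 (Multiple Objects).** Under Assumption 1, for all $d\le K$:

(a) Some Vickrey-score auction with pure contracts earns at least $\mathrm{OPT}^{\rm det}_0/4$.

(b) Some Vickrey-score auction with lotteries earns at least $\mathrm{OPT}_0/8$. For identically distributed bidders, it uses a common score function.

*Proof.* Take an optimal plan of the relevant class for $\gamma=0$. Let $\bar J$ be its value, and set $\tau=\bar J/(2K)$. Delete the contracts with $\pi<\tau\kappa(x)$. The surviving choices have total expected excess at least $\bar J-\tau K=\bar J/2$.

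(a) Call a contract *small* if it has at most $K/2$ segments, and *large* otherwise. One of these two classes carries expected excess at least $\bar J/4$. Keep only that class and the null contract.

For the small class, Lemma 2 applies with $\bar q=G=K/2$. For the large class, it applies with $\bar q=K$ and $G=K/2$, because every positive load exceeds $K/2$. In both cases $\tau G=\bar J/4$.

(b) Replace each surviving contract $(x,\pi)$ by
$$\big(\tfrac14x+\tfrac34\emptyset,\ \tfrac14\pi\big),$$
take the convex hull of each menu, and set $Q=K/2$. Lemma 3(ii) gives realizability.

Scaling divides every score by four, and taking convex hulls creates no higher score. The best choices and the markup floor are therefore preserved, and the expected excess is at least $\bar J/8$. Lemma 2 applies with $\bar q=G=K/4$, and $\tau G=\bar J/8$. Equal menus remain equal throughout. ∎

In particular, for multi-unit auctions with arbitrary utilities and under Assumption 1, dominant-strategy truthfulness in expectation costs at most a factor of eight in profit.

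## VI. Mechanism Modification

### A. Discounted Score Function

When $d$ is much smaller than $K$, the realized demand of an optimal plan typically exceeds the supply by only $O(\sqrt{dK})$ segments. This does not by itself bound the loss, because those few segments may carry much of the profit. A discount protects them.

**Example 1.** One segment remains for two bidders. Bidder 1 has net value $10$ and markup $10$. Bidder 2 has net value $1.5$ and markup $1$. Their scores are $0$ and $0.5$, so bidder 2 wins and the profit is $1$. If both markups are reduced by $10\%$, the scores become $1$ and $0.6$. Bidder 1 now wins, and the profit is $9.6$.

**Mechanism 3 (Discounted Vickrey-Score Auction).** Fix $\gamma<1$, a discount $\varepsilon\in(0,1)$, and an optimal plan for $\gamma$. Multiply every markup by $1-\varepsilon$. Then run Mechanism 2 as follows:

- for a pure plan, draw the menus and use quota $K$;
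- for a plan with lotteries, take the convex hulls of the menus and use quota $K-d$.

Lemma 3(i) gives realizability in the second case. We analyze both cases together.

Throughout this section, $\pi$ denotes the markup *before* the discount. Let $u_m(o)=w_m(x)-\pi$, so that a truthful score in Mechanism 3 is
$$f_m(o)=u_m(o)+\varepsilon\pi(o).$$
Let $o_m^0$ be the plan's choice for bidder $m$, and let $\bar J$ be the plan's value. Define
$$\eta=\varepsilon(1-\gamma),\qquad \delta_0=\varepsilon\bar J/K .$$

### B. Elasticity of Demand

A binding quota acts like a surcharge per segment. For a surcharge $\delta\ge0$, let $o_m(\delta)$ maximize $f_m(o)-\delta\kappa(o)$ over the plan's menu, with ties going to the smaller load. Let $D(\delta)=\sum_m\kappa(o_m(\delta))$. This is a non-increasing, right-continuous step function that vanishes for large $\delta$.

**Lemma 4 (Elasticity).** For every $\delta>\delta_0$,
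$$\mathbb E\,D(\delta)\le K\,(\delta_0/\delta)^{\eta}.$$

The proof is in Appendix E. The intuition is as follows. Since the plan is optimal, income from a surcharge must be offset by lost markups. Because of the discount, a bidder gives up markup only if he also saves enough segments. Demand must therefore keep falling as the surcharge rises.

Define the clearing surcharge and the plan's overflow by
$$\delta^*=\min\{\delta\ge0: D(\delta)\le K-d\},\qquad 
\xi=\Big(\sum_m\kappa(o_m^0)-K+d\Big)^+ .$$

**Lemma 5 (Loss from the Quota).** Mechanism 3 achieves
$$J_\gamma\ge(1-\eta)\bar J-\frac{\bar J}{K}\,\mathbb E\Big[\frac{\delta^*}{\delta_0}\,\xi\Big].$$

The proof is in Appendix F.

### C. Performance Guarantee

**Theorem 3 (Vanishing Loss).** Under Assumption 1, for all $d\le K$ and $\gamma\in[0,1]$:

(a) Some Vickrey-score auction with pure contracts achieves $J_\gamma\ge(1-6\sqrt{d/K})\,\mathrm{OPT}^{\rm det}_\gamma$.

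(b) Some Vickrey-score auction, possibly with lotteries, achieves $J_\gamma\ge(1-6\sqrt{d/K})\,\mathrm{OPT}_\gamma$. For identically distributed bidders, it uses a common score function.

*Proof.* Let $k=K/d$. The claim is trivial for $k\le36$, so assume $k>36$.

If $\gamma\ge1-2/\sqrt k$, offer every request at zero markup with quota $K$. The total score is then the largest feasible welfare. The objective of any individually rational mechanism is at most its expected welfare. Hence (1) gives $J_\gamma\ge\gamma\,\mathrm{OPT}_\gamma$, which proves both parts.

Otherwise, use Mechanism 3 with $\varepsilon=2/((1-\gamma)\sqrt k)<1$, so that $\eta=2/\sqrt k$. We bound the second moments of the two random factors in Lemma 5.

*The overflow.* The plan's loads are independent, lie in $[0,d]$, and have total mean at most $K$. Their sum therefore has variance at most $dK$, and
$$\mathbb E\,\xi^2\le dK+d^2. \tag{4}$$

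*The surcharge.* Fix $y>1$, and let $z=\eta\ln y$. The variable $D(y\delta_0)/d$ is a sum of independent variables in $[0,1]$. By Lemma 4, its mean is at most $ke^{-z}$. The Chernoff bound with parameter $z$ gives
$$\begin{aligned}
\Pr[\delta^*>y\delta_0]&=\Pr[D(y\delta_0)>K-d]\\
&\le\exp\big(-z(k-1)+ke^{-z}(e^z-1)\big)\\
&\le\exp\Big(z-\frac{kz^2}{2+z}\Big),
\end{aligned}$$
where the last step uses $e^{-z}\ge(2-z)/(2+z)$.

Let $v=z\sqrt k=2\ln y$. Since $z\le v/5$, the exponent is at most
$$\frac v5-\frac{5v^2}{10+v}\le3.2-2v .$$
This inequality is equivalent to $2.8v^2-18.8v+32\ge0$, which holds because the discriminant is negative. Thus $\Pr[\delta^*>y\delta_0]\le e^{3.2}y^{-4}$, and
$$\mathbb E(\delta^*/\delta_0)^2\le\int_0^\infty\min\{1,e^{3.2}a^{-2}\}\,da=2e^{1.6}<10. \tag{5}$$

By Lemma 5, (4), (5), and the Cauchy–Schwarz inequality,
$$\frac{J_\gamma}{\bar J}\ge1-\frac2{\sqrt k}-\frac{\sqrt{10(1+1/k)}}{\sqrt k}\ge1-\frac6{\sqrt k}.$$
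In the pure case, fix a realization of the menus that does at least as well as the average. Lemma 1 completes the proof. ∎

Since the theorem holds for every weight, profit and welfare can be approximated simultaneously.

**Corollary 1 (Profit–Welfare Frontier).** Under Assumption 1, take any Bayesian incentive compatible, interim individually rational mechanism with expected profit $P>0$ and expected welfare $W$. Let $\rho=1/9$, or let $0<\rho<1-6\sqrt{d/K}$. Then a random choice among finitely many Vickrey-score auctions has expected profit at least $\rho P$ and expected welfare at least $\rho W$.

*Proof.* For $\rho=1/9$, run the efficient auction with probability $1/9$, and the auction of Theorem 2(b) otherwise. Both have non-negative profit and welfare.

For the other case, let $\rho'=1-6\sqrt{d/K}$. Consider the pairs that are dominated by the profit and welfare of some finite mixture of Vickrey-score auctions. They form a convex, downward-closed set. If $\rho'(P,W)$ were outside its closure, some weights $(1-\gamma,\gamma)$ would strictly separate the point from the set, contrary to Theorem 3(b). Since $W\ge P>0$, the strictly smaller pair $\rho(P,W)$ lies in the set itself. ∎

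## VII. Performance Limit

The order of the loss in Theorem 3 cannot be improved. The following bound compares with the true optimum, so it does not come from slack in the relaxation.

**Theorem 4 (Lower Bound).** For all $d\le K$, there is an instance with independent, identically distributed bidders, four types, and two bitrates on which every auction in Framework 1 earns at most
$$\Big(1-\frac{\sqrt{d/K}}{25600}\Big)\,\mathrm{OPT}^{\rm det}_0 .$$
This holds even with lotteries and bidder-specific menus.

*Proof.* Let $k=\lfloor K/d\rfloor$. There are $2k$ bidders, and costs are zero. The two non-empty requests consist of $d$ segments at a low bitrate and $d$ segments at a high bitrate. At most $k$ bidders can therefore be served. With $\beta=1/(32\sqrt k)$, the types are as follows.

| Type | Probability | Utility of low | Utility of high | Virtual value $\varphi$ |
|---|---|---|---|---|
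| idle | $(1-\beta)/2$ | 0 | 0 | 0 |
| premium | $(1-\beta)/2$ | 0 | 4 | 4 |
| basic-2 | $\beta/2$ | 2 | 2 | 1 |
| basic-3 | $\beta/2$ | 3 | 3 | 3 |

Let $\Phi\le4k$ be the sum of the $k$ largest virtual values.

*Step 1: A benchmark mechanism.* Serve up to $k$ non-idle bidders in decreasing order of $\varphi$, breaking ties by index. A premium winner gets the high bitrate and pays $4$. A basic winner gets the low bitrate. He pays $2$ if he would win by reporting basic-2, and $3$ otherwise.

This mechanism is deterministic, dominant-strategy truthful, and individually rational. Suppose a bidder is served with probabilities $x^{(2)}$ and $x^{(3)}$ under the two basic reports. His average payment over these two types is $(x^{(2)}+3x^{(3)})/2$. The mechanism therefore earns $\mathbb E\Phi$, and $\mathrm{OPT}^{\rm det}_0\ge\mathbb E\Phi$.

*Step 2: The shortfall of a score auction.* Fix a score auction. Let $x_m$ now denote the probability that bidder $m$ is served. Until Step 5, condition on the set $\mathcal B$ of basic bidders, and let $b=|\mathcal B|$. Let $\Lambda$ be the expectation of $\Phi$ minus the profit, and let $R$ be the expected total payoff of the premium bidders.

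By truthfulness and individual rationality, a basic-3 bidder has payoff at least $x^{(2)}$. A basic bidder thus pays at most $(x^{(2)}+3x^{(3)})/2$ on average. An idle bidder pays at most zero, and a premium bidder pays at most $4x_m$ minus his payoff. Hence
$$\Lambda\ge R+\mathbb E\Big[\Phi-\sum_m\varphi_mx_m\Big], \tag{6}$$
and both terms on the right are non-negative.

Assume now that $1\le b\le1+\sqrt k/8$, which implies $b\le k$. The number $A$ of premium bidders is binomial with parameters $n=2k-b\ge k$ and $1/2$. Let $Y=n/2-A$. We distinguish two events.

- The market is *slack* if $Y\ge b/2$, that is, $A+b\le k$. The bracket in (6) is then at least the sum of $1-x_j$ over the basic-2 bidders.
- The market is *tight* if $Y\le-b/2$, that is, $A\ge k$. Then $\Phi=4k\ge4\sum_mx_m$, so the bracket is at least the sum of $x_j$ over the basic-3 bidders.

For $j\in\mathcal B$, define the following function of the other bidders' types:
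$$Z_j=\mathbf 1_{\rm slack}\,(1-x_j^{(2)})+\mathbf 1_{\rm tight}\,x_j^{(3)}\in[0,1].$$
By (6), $\sum_j\mathbb EZ_j\le2\Lambda$. Fix a bidder $j\in\mathcal B$ with $\mathbb EZ_j\le2\Lambda/b$.

*Step 3: A small shortfall requires bidder $j$'s service to follow congestion.* Let $F_2$ and $F_3$ be the optimal total scores when $j$ is basic-2 and basic-3, and let $\Delta=F_3-F_2$. Evaluating each optimal profile under the other type gives
$$0\le x_j^{(2)}\le\Delta\le x_j^{(3)}\le1 .$$
Since $Y+b/2$ is an integer, $|Y|\le b/2-1$ whenever the market is neither slack nor tight. In all three cases,
$$Y\Delta\ge Y^+-|Y|Z_j-(b/2-1)^+ .$$

We have $\mathbb EY^2=n/4\le k/2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{n/12}$, so $\mathbb EY^+\ge\sqrt{k/48}$ by symmetry. Also $(b/2-1)^+\le\sqrt k/16$. Applying Cauchy–Schwarz to $|Y|Z_j$, we obtain
$$\mathbb E[Y\Delta]\ge0.08\sqrt k-\sqrt{k\Lambda/b}. \tag{7}$$

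*Step 4: Following congestion leaves payoff to premium bidders.* For $i\notin\mathcal B$, let $\partial_iF\ge0$ be the increase in the optimal total score $F$ when $i$ changes from idle to premium.

A bidder's payoff is $F$ minus a term that does not depend on his type (Appendix A), and an idle bidder's payoff is non-negative. A premium bidder $i$ therefore has payoff at least $\partial_iF$, and $R\ge\frac12\sum_i\mathbb E\,\partial_iF$.

By independence, for $v=2,3$,
$$\operatorname{Cov}(A,F_v)=\tfrac14\sum_{i\notin\mathcal B}\mathbb E\,\partial_iF_v\ge0 .$$
Bidder $j$'s two types are equally likely, so
$$\begin{aligned}
\mathbb E[Y\Delta]&=\operatorname{Cov}(A,F_2)-\operatorname{Cov}(A,F_3)\\
&\le\operatorname{Cov}(A,F_2)+\operatorname{Cov}(A,F_3)
=\tfrac12\sum_{i\notin\mathcal B}\mathbb E\,\partial_iF\le R\le\Lambda .
\end{aligned} \tag{8}$$

Let $\lambda=\Lambda/b$. Since $b\le\frac98\sqrt k$, inequalities (7) and (8) give $0.08\le\frac98\lambda+\sqrt\lambda$. This forces $\Lambda\ge b/200$.

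*Step 5: Removing the conditioning.* The number $b$ is binomial with mean $\mu=\sqrt k/16$, and $\Lambda\ge0$ for every $\mathcal B$. Let $b'$ be binomial with parameters $2k-1$ and $\beta$. By Markov's inequality,
$$\mathbb E\Lambda\ge\frac{\mathbb E[b\,\mathbf 1_{b\le1+2\mu}]}{200}
=\frac{\mu\Pr[b'\le2\mu]}{200}\ge\frac{\sqrt k}{6400}.$$
Since $\mathbb E\Phi\le4k$, the auction earns at most $\big(1-1/(25600\sqrt k)\big)\,\mathbb E\Phi$. The claim follows from Step 1 and $k\le K/d$. ∎

## VIII. Conclusion

For independent bidders with known finite type distributions, score auctions lose at most a constant factor of the profit benchmarks in Table I, however quality and quantity interact. Their worst-case relative loss in profit is $\Theta(\sqrt{d/K})$, and the upper bound holds for every trade-off between profit and welfare. A downloader who sells many segments at once, relative to the size of a request, thus gains little from a more complicated auction format.

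We do not claim that the numerical constants are optimal. The results concern a single auction, and they do not cover correlated bidders or bidders who plan across auctions.

## References

[1] M. Tang, H. Pang, S. Wang, L. Gao, J. Huang, and L. Sun, "Multi-dimensional auction mechanisms for crowdsourced mobile video streaming," arXiv:1703.06648.

[2] Y.-K. Che, "Design competition through multidimensional auctions," *RAND J. Econ.*, 1993.

[3] J. Asker and E. Cantillon, "Properties of scoring auctions," *RAND J. Econ.*, 2008.

[4] J. Asker and E. Cantillon, "Procurement when price and quality matter," *RAND J. Econ.*, 2010.

[5] L. Gao, M. Tang, H. Pang, J. Huang, and L. Sun, "Multi-user cooperative mobile video streaming: Performance analysis and online mechanism design," arXiv:1805.09249.

[6] A. Likhodedov and T. Sandholm, "Approximating revenue-maximizing combinatorial auctions," *AAAI*, 2005.

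[7] M. Curry, T. Sandholm, and J. Dickerson, "Differentiable economics for randomized affine maximizer auctions," *IJCAI*, 2023.

[8] J. Hartline and T. Roughgarden, "Simple versus optimal mechanisms," *ACM EC*, 2009.

[9] S. Chawla, J. Hartline, D. Malec, and B. Sivan, "Multi-parameter mechanism design and sequential posted pricing," *STOC*, 2010.

[10] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, 2014.

[11] S. Alaei, H. Fu, N. Haghpanah, and J. Hartline, "The simple economics of approximately optimal auctions," *FOCS*, 2013.

[12] M. Hajiaghayi, R. Kleinberg, and T. Sandholm, "Automated online mechanism design and prophet inequalities," *AAAI*, 2007.

[13] E. Samuel-Cahn, "Comparison of threshold stop rules and maximum for independent nonnegative random variables," *Ann. Probab.*, 1984.

[14] P. Dütting, M. Feldman, T. Kesselheim, and B. Lucier, "Prophet inequalities made easy: Stochastic optimization by pricing non-stochastic inputs," *FOCS*, 2017.

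[15] R. Lavi and C. Swamy, "Truthful and near-optimal mechanism design via linear programming," *J. ACM*, 2011.

[16] S. Chawla, J. Hartline, and R. Kleinberg, "Algorithmic pricing via virtual valuations," *ACM EC*, 2007.

[17] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg, "Pricing randomized allocations," *SODA*, 2010.

## Appendix

### A. Proof of Proposition 1

Let $F_{-m}$ be the best total score of the others when bidder $m$ receives the null contract. It does not depend on his bid. His payoff equals his true score plus the others' reported scores in the selected profile, minus $F_{-m}$. A truthful bid makes the auction maximize this sum, and it yields the payoff $F-F_{-m}\ge0$.

Replacing his contract by the null contract keeps the selected profile within the quota, so his damage is non-negative. The profit is the total markup plus the damages, and the bidders' total payoff is $F$ minus the damages. Since $\gamma\le1$, inequality (1) follows. ∎

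### B. Proof of Lemma 1

Take a Bayesian mechanism. For each type $t$ of bidder $m$, let $x_m(t)$ be the conditional distribution of his request. Let $\pi_m(t)$ be his conditional expected payment minus $C(x_m(t))$. Together with the null contract, these contracts form a menu. By independence, incentive compatibility, and individual rationality, each type weakly prefers its own contract. The resulting plan has the same objective value as the mechanism and has demand at most $K$.

Now take a deterministic dominant-strategy mechanism. For fixed $t_{-m}$, the outcomes that bidder $m$ can obtain form a pure menu, to which we add the null contract. Each type weakly prefers its truthful outcome. Generate this menu from a fresh draw of $t_{-m}$, independently for each bidder. This preserves the expected value and demand.

For attainment, only the chosen contracts matter. A non-random menu with its choices is a family $(x_m(t),\pi_m(t))_t$ satisfying the linear constraints
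$$w_m(x_m(t);t)-\pi_m(t)\ge\max\big\{0,\ w_m(x_m(t');t)-\pi_m(t')\big\}\quad\text{for all }t,t'.$$
The value is linear in these variables. It is bounded above, because $\pi+\gamma(w-\pi)\le w$ for a chosen contract.

With lotteries, random menus can be averaged into a single menu, so the optimum solves a feasible, bounded linear program. For identically distributed bidders, averaging over the bidders gives a symmetric optimum.

With pure contracts, there are finitely many maps from types to requests. For each map that admits markups satisfying the constraints, the best markups solve a bounded linear program. Choosing distributions over these finitely many menus is again a bounded linear program. ∎

### C. Proof of Lemma 2

Let $\Gamma=Q-\bar q$, $L=\sum_mq(o_m)$, and $L_{-m}=L-q(o_m)$. Let $\ell_m\ge0$ be the excess of $o_m$. We claim that the selected total markup is at least
$$\tau G\,\mathbf 1_{L>\Gamma}+\sum_m\ell_m\mathbf 1_{L_{-m}\le\Gamma}. \tag{9}$$

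Suppose first that $L_{-m}\le\Gamma$ for some $m$. Then $L\le Q$, so the profile of best contracts is within the quota and maximizes the total score. By the tie rule, the selected markup is at least $\tau L+\sum_j\ell_j$, which is at least (9).

Otherwise, $L>\Gamma$ and (9) equals $\tau G$. If the selected load exceeds $\Gamma$, the markup floor gives a total markup of at least $\tau G$. If it does not, any one bidder $m$ can be switched to $o_m$ within the quota. His selected contract must then have his highest score and, by the tie rule, a markup of at least $\pi(o_m)$. The total markup is again at least $\tau L\ge\tau G$.

Finally, $\ell_m$ is independent of $L_{-m}$, and $L_{-m}\le L$. The expectation of (9) is therefore at least
$$\tau G\,\Pr[L>\Gamma]+\Pr[L\le\Gamma]\sum_m\mathbb E\ell_m .$$
This is at least the stated minimum. Inequality (1) with $\gamma=0$ completes the proof. ∎

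### D. Proof of Lemma 3

Let $\mathcal P(Q)$ be the polytope of lottery profiles with total load at most $Q$. At a vertex, at most one bidder randomizes. Indeed, if two did, each of their lotteries could be perturbed in two opposite directions, and some nonzero combination of the perturbations would preserve the total load. Realizable profiles form a convex set, so it suffices to consider vertices.

(i) At a vertex of $\mathcal P(K-d)$, the non-randomizing bidders use at most $K-d$ segments. The remaining bidder never uses more than $d$.

(ii) Write $x_m=\frac12y_m+\frac12\emptyset$, where $y\in\mathcal P(K)$. If $y$ is a vertex, toss a fair coin. On heads, serve only the non-randomizing bidders of $y$. On tails, run only the lottery of the randomizing bidder, if there is one. Both outcomes are feasible, and the marginals are $x_m$. ∎

### E. Proof of Lemma 4

Let $U^0=\mathbb E\sum_mu_m(o_m^0)\ge0$ and $\Pi^0=\mathbb E\sum_m\pi(o_m^0)$. Then $\bar J=\Pi^0+\gamma U^0\ge\Pi^0$. Define
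$$H(\delta)=\sum_m\max_o\big[f_m(o)-\delta\kappa(o)\big],\qquad
h(\delta)=\mathbb EH(\delta)-U^0-\varepsilon\Pi^0+\delta K .$$
Write $X=\mathbb ED(\delta)$ and $\Pi=\mathbb E\sum_m\pi(o_m(\delta))$.

The function $h$ is continuous and piecewise linear, with right derivative $h'=K-X$. Evaluating each maximum at $o_m^0$ and using the plan's demand constraint shows that $h\ge0$.

Since $o_m^0$ maximizes $u_m$, we have $\mathbb EH\le U^0+\varepsilon\Pi-\delta X$. Equivalently,
$$\varepsilon\Pi\ge\varepsilon\Pi^0+h-\delta h'. \tag{10}$$

Now consider the plan with markups $(1-\varepsilon)\pi+\delta\kappa$ and choices $o_m(\delta)$. It belongs to the same class as the original plan. Its demand is $X$, and its value is
$$V=(1-\varepsilon)\Pi+\delta X+\gamma\,\mathbb EH .$$
Substituting (10), $X=K-h'$, and the definition of $h$ gives
$$\begin{aligned}
\varepsilon(V-\bar J)&\ge(1-\eta)h-\delta h'+\eta K\delta-\eta\varepsilon\Pi^0\\
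&\ge(1-\eta)h-\delta h'+\eta K(\delta-\delta_0).
\end{aligned} \tag{11}$$

If $X\le K$, optimality gives $V\le\bar J$. If $X>K$, offer each menu only with probability $K/X$, and offer just the null contract otherwise. This shows that $V\le\bar JX/K$. In both cases,
$$\varepsilon(V-\bar J)\le\delta_0\,(-h')^+. \tag{12}$$

For $\delta>\delta_0$, inequalities (11) and (12) rule out $h'\le0$. The right side of (12) is therefore zero, and
$$\delta h'\ge(1-\eta)h+\eta K(\delta-\delta_0). \tag{13}$$

The function
$$g(\delta)=K\int_{\delta_0}^{\delta}\big(1-(\delta_0/a)^\eta\big)\,da$$
satisfies (13) with equality. Hence $(h-g)/\delta^{1-\eta}$ is non-decreasing on $[\delta_0,\infty)$. It is non-negative at $\delta_0$, so $h\ge g$. Applying (13) once more gives $h'\ge g'$, that is,
$$K-X\ge K\big(1-(\delta_0/\delta)^\eta\big).$$
This is the claim. ∎

### F. Proof of Lemma 5

Fix the types and the menus, and let $H$ be as in Appendix E. We first show that the selected total score satisfies
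$$F\ge H(\delta^*)+\delta^*(K-d). \tag{14}$$

If $\delta^*=0$, the profile $(o_m(0))$ is within the quota and has score $H(0)$.

If $\delta^*>0$, the contracts chosen just below $\delta^*$ are also maximizers at $\delta^*$, and their total load exceeds $K-d$. Starting from $(o_m(\delta^*))$, switch the bidders to these contracts one at a time. Two consecutive profiles have loads $L_1$ and $L_2$ with
$$L_1\le K-d<L_2\le K .$$
Their scores are $H(\delta^*)+\delta^*L_1$ and $H(\delta^*)+\delta^*L_2$. In the pure auction, the second profile is within the quota. In the auction with lotteries, a mixture of the two profiles has load exactly $K-d$. This proves (14).

Evaluating the maxima in $H(\delta^*)$ at $o_m^0$ gives
$$F\ge\sum_mu_m(o_m^0)+\varepsilon\sum_m\pi(o_m^0)-\delta^*\xi. \tag{15}$$

Let $\hat o_m$ be the selected contracts, so that $F=\sum_m[u_m(\hat o_m)+\varepsilon\pi(\hat o_m)]$. The contract $o_m^0$ maximizes $u_m$ over the menu and over its convex hull. Thus (15) implies
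$$\sum_m\pi(\hat o_m)\ge\sum_m\pi(o_m^0)-\delta^*\xi/\varepsilon. \tag{16}$$

The auction's total markup is $(1-\varepsilon)\sum_m\pi(\hat o_m)$. Substituting (15) and (16) into (1) and taking expectations,
$$J_\gamma\ge(1-\eta)\Pi^0+\gamma U^0-\frac{1-\eta}{\varepsilon}\,\mathbb E[\delta^*\xi]
\ge(1-\eta)\bar J-\frac{\mathbb E[\delta^*\xi]}{\varepsilon}.$$
Since $1/\varepsilon=\bar J/(K\delta_0)$, the lemma follows. ∎
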